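# Convergence to the Absolute Maximum in Bifurcation Problems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittelmann's algorithm seeks maxima of a convex functional $f$ on the intersection of a sphere and a cone $K$. In finite dimensions it converges quadratically to a critical point, provided that all critical points are nondegenerate, strictly complementary local maxima. We give an algorithm that finds the *absolute* maxima, whatever other critical points exist, for any closed convex cone in a Hilbert space. We assume that the curvature of $f$ lies below a computable level outside $d$ known directions. For compact problems $d$ does not depend on the mesh.

The maximum value is obtained to relative accuracy $\varepsilon$ with $O(\varepsilon^{-d/2})$ gradients and projections onto $K$, and this exponent is optimal for deterministic methods based on evaluations of $f$. If there are finitely many absolute maxima, with quadratic growth, then $O(\log(1/\varepsilon))$ projections suffice. If moreover $K$ is polyhedral and the Hessian is Lipschitz continuous, the iterates converge Q-quadratically without strict complementarity. For the discretized linear buckling problem of a beam with rational data, a start for cubic convergence to a first mode is found in polynomial time, with no nondegeneracy assumption.

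*Subject Classifications:* 65K15, 65N25, 49J40, 90C26, 74G60.

## 1. Introduction

Let $H$ be a real Hilbert space and $K\ne\{0\}$ a closed convex cone in $H$. We take the scalar product to be the one induced by the quadratic energy $g$ of the problem, so that $g(x)=\frac12\|x\|^2$. For $\rho>0$ put

$$S_\rho=\{x\in H:\ \|x\|\le\rho\},\qquad \Sigma=K\cap\partial S_\rho. \tag{1.1}$$

Local maxima of a functional $f$ on $\Sigma$ solve the variational inequality

$$\lambda(x,v-x)\ge(\nabla f(x),v-x)\qquad\forall v\in K. \tag{1.2}$$

In buckling problems with obstacles (1.2) may have many solutions. Those of physical interest branch off at the largest eigenvalue of the linearized inequality, and they are obtained from

$$f^*=\sup_{\Sigma}f,\qquad X^*=\{x\in\Sigma:\ f(x)=f^*\}. \tag{1.3}$$

For $H=\mathbb R^n$, convex $f$ and sign constraints, Mittelmann gave a gradient projection method [15] and then a Newton method [14]. His main result [14, Theorem 4.4] is global and, for $f\in C^3$, quadratic convergence to a critical point. It requires the critical points to be finite in number. *Each* of them must be strictly complementary and have a negative definite reduced Hessian, so saddle points are excluded. Section 6 of [14] points out the lack of an efficient method that converges globally to the first eigenfunction.

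Quadratic convergence has since been obtained under much weaker local hypotheses [5, 12]; see [19] for a recent superlinear method on manifolds. These results do not select the absolute maximum. For quadratic $f$ that task contains the co-NP-complete copositivity problem [16].

The closest global results concern problems with few nonconvex directions [11]. Vavasis [20] and Luo, Bai, Lim and Peng [13] approximate quadratic programs with $d$ negative eigenvalues on convex sets by solving on the order of $\varepsilon^{-d/2}$ convex programs. For quadratic $f$ on the nonnegative part of a sphere, the methods of [2, 10] require low rank, or a truncation whose rank grows with the accuracy. The scheme of [3] requires bounded treewidth.

Here $f$ need not be quadratic, the feasible set is not convex, and $H$ may be infinite-dimensional. The number $d$ depends neither on the accuracy nor, for compact problems, on the mesh. Each convex program is replaced by a fixed number of projections. Theorem 2.7 gives the global estimates, and Theorem 4.5 is the resulting improvement of [14, Theorem 4.4]. Our constants grow at least exponentially with $d$, and we report no numerical experiments.

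The remaining sections are

2. An algorithm for arbitrary cones
3. Convergence proof
4. A Newton algorithm for polyhedral cones
5. Mesh independence in turning point and buckling problems
6. The first buckling mode of a beam

## 2. An Algorithm for Arbitrary Cones

Put $D=K\cap S_\rho$ and $\hat v=\rho v/\|v\|$ for $v\ne0$. Let $f$ be continuously differentiable near $D$, with $f(0)=0$. We assume that a point $x_0\in\Sigma$, numbers $0\le\nu<\mu\le L$ and an orthogonal projector $P$ of finite rank $d\ge1$ are given such that

$$f(x_0)\ge\mu\rho^2, \tag{2.1a}$$

$$0\le(\nabla f(x)-\nabla f(y),x-y)\le L\|P(x-y)\|^2+\nu\|x-y\|^2\quad\forall x,y\in D. \tag{2.1b}$$

Every problem covered by [14, Theorem 4.4] can be put in this form. Replace $f$ by $f-f(0)+cg$ with $c$ large, which changes $f$ on $\Sigma$ only by a constant, and let $P$ be the identity. Section 5 shows that in applications $d$ is bounded independently of the mesh.

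For $x\in D$ and $\xi\in PH$ define

$$G(x)=f(x)+\tfrac\mu2(\rho^2-\|x\|^2),\qquad \varphi_\xi(x)=G(x)-\tfrac L2\|Px-\xi\|^2. \tag{2.2}$$

We use the constants

$$\begin{gathered}\alpha=\mu-\nu,\qquad \beta=L+\mu,\qquad \kappa=\beta/\alpha,\qquad \ell=\lceil\kappa\ln(10\kappa)\rceil,\\ r_k=2^{-k}\rho\sqrt d,\qquad \varepsilon_k=\tfrac12Lr_k^2.\end{gathered} \tag{2.3}$$

Identify $PH$ with $\mathbb R^d$ by an orthonormal basis. The *cubes of level $k$* are the $2^{dk}$ congruent closed cubes into which $[-\rho,\rho]^d$ is divided. Their half-diagonal is $r_k$. A *node* is a pair $(\xi,y)$, where $\xi$ is the center of a cube and $y\in D$. The metric projection onto $D$ is denoted by $\Pi_D$.

**(2.4) The algorithm for arbitrary cones**

Begin with $x_0$ and the single node $(0,0)$. For $k=0,1,\dots$:

1. At every node $(\xi,y)$ perform $\ell$ times the update
$$y\leftarrow\Pi_D\big(y+\beta^{-1}\nabla\varphi_\xi(y)\big). \tag{2.4a}$$
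2. Let $m_k$ be the largest value $\varphi_\xi(y)$ among the nodes, attained at $(\xi_k,y_k)$. Delete all nodes with $\varphi_\xi(y)<m_k-2\varepsilon_k$. Let $Y_k$ be the set of vectors $y$ of the remaining nodes.
3. If $y_k\ne0$ and $f(\hat y_k)>f(x_k)+\varepsilon_k$, put $w_k=\hat y_k$. Otherwise put $w_k=x_k$. Choose $x_{k+1}\in\Sigma$ with $f(x_{k+1})\ge f(w_k)$, for example $x_{k+1}=w_k$.
4. Replace each remaining node $(\xi,y)$ by the $2^d$ nodes $(\xi',y)$, where $\xi'$ runs through the centers of its subcubes of level $k+1$.

**Remark 2.5.** An update (2.4a) costs one gradient of $f$ and one projection onto $K$, which in the applications is a linear obstacle problem. Indeed, let $u=\Pi_Kv$ and $t=\rho/\max\{\rho,\|u\|\}$. The known formula $\Pi_Dv=tu$ follows from
$$(v-tu,z-tu)=(v-u,z)+(1-t)(u,z-tu)\le0\qquad\forall z\in D.$$
We measure work by the number of updates.

For the sharper of our estimates we use a growth condition. It requires points $z_1,\dots,z_p\in\partial S_\rho$ and numbers $0<\gamma\le\mu$, $\eta\ge0$ with

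$$f^*-f(x)\ge\tfrac\gamma2\min_i\|x-z_i\|^2-\eta\qquad\forall x\in\Sigma. \tag{2.6}$$

The algorithm does not use these data. The number $\eta$ will later be a discretization error.

**Theorem 2.7.** *Let $K$ be any closed convex cone and let (2.1) hold. Then $X^*\ne\emptyset$, and algorithm (2.4) has the following properties.*

*(i) For every $k$,*
$$m_k\le f^*\le m_k+2\varepsilon_k,\qquad f^*-f(x_{k+1})\le f^*-f(w_k)\le16\varepsilon_k.$$
*Every point of $X^*$ lies within $2\kappa r_k$ of $Y_k$, and $\max_{y\in Y_k}\operatorname{dist}(y,X^*)\to0$.*

*(ii) For $0<\varepsilon\le1$, an iterate with $f(x_k)\ge(1-\varepsilon)f^*$ is reached after at most $2\ell\,(32Ld/(\mu\varepsilon))^{d/2}$ updates.*

*(iii) If (2.6) holds and $\varepsilon_k\ge\eta$, then iteration $k+1$ needs at most*
$$\ell\,p\,\big(2+2\sqrt{10Ld/\gamma}\big)^d$$
*updates. For $\eta=0$ the total in (ii) is therefore $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

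**Remark 2.8.** Eliminating the concave directions is the idea of Amann's reduction [1] and of [11, 13, 20]. That second-order bounds limit the number of surviving cubes near a nondegenerate optimum is known from [8]. The two lemmas below make these ideas work for (1.3). The first passes from the sphere to the ball without loss. The second shows that $\ell$ updates per node suffice at every level.

## 3. Convergence Proof

**Lemma 3.1.** *Let $y=tu$ with $u\in\Sigma$ and $0\le t\le1$. Then*

$$f^*-G(y)\ge t\,(f^*-f(u))+\tfrac12f^*(1-t)^2. \tag{3.2}$$

*In particular $\varphi_\xi\le G\le f^*$ on $D$, and $G(y)=f^*$ if and only if $y\in X^*$.*

*Proof.* By (2.1), $f$ is convex and bounded on $D$, and $0<\mu\rho^2\le f^*$. Since $f(0)=0$ we have $f(y)\le tf(u)$. Hence
$$G(y)\le tf(u)+\tfrac12f^*(1-t^2),$$
which is (3.2). Finally, $G=f$ on $\Sigma$. ∎

By (2.1b), for $x,y\in D$,
$$\alpha\|x-y\|^2\le-(\nabla\varphi_\xi(x)-\nabla\varphi_\xi(y),x-y)\le\beta\|x-y\|^2.$$
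Thus $\varphi_\xi$ is strongly concave and has a unique maximizer $x(\xi)$ on $D$. The defect $\Delta_\xi(y)=\varphi_\xi(x(\xi))-\varphi_\xi(y)$ satisfies

$$\Delta_\xi(y)\ge\tfrac\alpha2\|y-x(\xi)\|^2\qquad\forall y\in D. \tag{3.3}$$

The difference $\varphi_{\xi'}(x)-\varphi_\xi(x)$ equals $L(x,\xi'-\xi)$ plus a constant. Adding the inequalities (3.3) for $\Delta_\xi(x(\xi'))$ and $\Delta_{\xi'}(x(\xi))$ therefore gives

$$\|x(\xi')-x(\xi)\|\le(L/\alpha)\|\xi'-\xi\|. \tag{3.4}$$

**Lemma 3.5.** *After step 1 of iteration $k$, every node satisfies $\Delta_\xi(y)\le\varepsilon_k$ and $\|y-x(\xi)\|\le\kappa r_k$.*

*Proof.* We first recall the standard estimate for one update $y\mapsto y^+$. The point $y^+$ maximizes over $z\in D$ the minorant
$$\varphi_\xi(y)+(\nabla\varphi_\xi(y),z-y)-\tfrac\beta2\|z-y\|^2$$
of $\varphi_\xi(z)$. By strong concavity,

$$\varphi_\xi(y^+)\ge\varphi_\xi(z)-\tfrac{\beta-\alpha}2\|z-y\|^2\qquad\forall z\in D. \tag{3.6}$$

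Take $z=y+\kappa^{-1}(x(\xi)-y)$ and use strong concavity along this segment. The quadratic terms cancel, leaving
$$\Delta_\xi(y^+)\le(1-1/\kappa)\Delta_\xi(y).$$
Note that $(1-1/\kappa)^\ell\le1/(10\kappa)$.

For $k=0$, (3.6) with $y=0$ and $z=x(0)$ bounds the defect after one update by $(1-1/\kappa)\beta\rho^2/2$. After $\ell$ updates it is at most $\alpha\rho^2/20\le\varepsilon_0$.

Now suppose $\Delta_\xi(y)\le\varepsilon_k$, and let $\xi'$ be the center of a subcube, so that $\|\xi'-\xi\|=r:=r_{k+1}$. For $z\in D$ we use (3.3) and the inequality $Lrs\le\frac\alpha2s^2+L^2r^2/(2\alpha)$ to obtain
$$\begin{aligned}\varphi_{\xi'}(z)-\varphi_{\xi'}(y)&\le\Delta_\xi(y)-\Delta_\xi(z)+Lr\big(\|z-x(\xi)\|+\|y-x(\xi)\|\big)\\&\le2\Delta_\xi(y)+L^2r^2/\alpha\\&\le(8+2L/\alpha)\,\varepsilon_{k+1}\le10\kappa\,\varepsilon_{k+1}.\end{aligned}$$
The next $\ell$ updates thus reduce the defect at $\xi'$ to at most $\varepsilon_{k+1}$. The second assertion follows from (3.3), since $\sqrt{L/\alpha}\le\kappa$. ∎

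*Proof of Theorem 2.7.* By (3.4), the function $\xi\mapsto\varphi_\xi(x(\xi))$ is continuous. It is at most $f^*$, and its value at $\xi=Px$ is at least $f(x)$ for $x\in\Sigma$. It therefore attains the value $f^*$ on the compact ball $\|\xi\|\le\rho$. Lemma 3.1 gives $X^*\ne\emptyset$.

(i) Clearly $m_k\le f^*$. Let $x^*\in X^*$. If $Px^*$ lies in the cube of a node $(\xi,y)$ of level $k$, then after step 1
$$\varphi_\xi(y)\ge\varphi_\xi(x^*)-\varepsilon_k\ge f^*-2\varepsilon_k\ge m_k-2\varepsilon_k.$$
This node is not deleted. By induction there is such a node at every level, so $m_k\ge f^*-2\varepsilon_k$. Since $\varphi_{Px^*}(x^*)=f^*$, we have $x^*=x(Px^*)$. Hence $\|y-x^*\|\le2\kappa r_k$ by (3.4) and Lemma 3.5.

Every remaining node has $\varphi_\xi(y)\ge f^*-4\varepsilon_k$, that is,

$$f^*-G(y)+\tfrac L2\|Py-\xi\|^2\le4\varepsilon_k. \tag{3.7}$$

Take any sequence of remaining nodes with levels tending to infinity. Along a subsequence the centers converge to some $\xi$, and the vectors $y$ then converge to $x(\xi)$. By (3.7) and Lemma 3.1, $x(\xi)\in X^*$. This proves $\max_{Y_k}\operatorname{dist}(\cdot,X^*)\to0$.

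Next apply (3.2) to $y_k$, for which $f^*-G(y_k)\le2\varepsilon_k$. If $\|y_k\|\ge\rho/2$, then $f^*-f(\hat y_k)\le4\varepsilon_k$, and step 3 gives $f^*-f(w_k)\le5\varepsilon_k$. Otherwise $f^*\le16\varepsilon_k$, while $f(w_k)\ge f(x_0)>0$. The asserted bound holds in both cases.

(ii) Let $k$ be the least integer with $4^k\ge8Ld/(\mu\varepsilon)$. Then $16\varepsilon_k\le\varepsilon\mu\rho^2\le\varepsilon f^*$. The iterations $0,\dots,k$ involve at most $2\cdot2^{dk}$ nodes, and $4^k\le32Ld/(\mu\varepsilon)$.

(iii) Let $(\xi,y)$ be a remaining node of level $k$. Write $y=tu$ as in Lemma 3.1, and let $z_i$ be nearest to $u$. Since $\|u\|=\|z_i\|=\rho$,
$$\|y-z_i\|^2=t\|u-z_i\|^2+\rho^2(1-t)^2.$$
Together with (2.6), (3.2) and $f^*\ge\gamma\rho^2$, this yields
$$f^*-G(y)\ge\tfrac\gamma2\|y-z_i\|^2-\eta.$$
From (3.7), $\eta\le\varepsilon_k$ and $\gamma\le L$ we now get
$$\|\xi-Pz_i\|^2\le2\|Py-\xi\|^2+2\|y-z_i\|^2\le\frac{20\varepsilon_k}\gamma=\frac{10Ld}\gamma(2^{-k}\rho)^2.$$
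The centers form a grid of spacing $2^{1-k}\rho$. So at most $p(1+\sqrt{10Ld/\gamma})^d$ nodes remain, and each has $2^d$ successors. ∎

Without a growth condition the exponent in (ii) cannot be lowered. We show this by the classical device of a hidden bump [17].

**Proposition 3.8.** *Let $H=K=\mathbb R^d\times\mathbb R$, $P(\xi,t)=(\xi,0)$, $x_0=(0,1)$, $\rho=\mu=1$, $\nu=0$ and $L=4$. Consider a deterministic method that evaluates $f$ and any of its derivatives at points of its choice. Suppose that for every $f\in C^\infty$ satisfying $f(0)=0$ and (2.1) it returns $x\in\Sigma$ with $f(x)\ge(1-\varepsilon)f^*$. For small $\varepsilon$ it then needs at least $c_d\,\varepsilon^{-d/2}$ points in the worst case, where $c_d>0$.*

*Proof.* Choose a smooth $\omega$ with $0\le\omega\le1$, equal to $1$ for $s\le\frac14$ and to $0$ for $s\ge\frac12$. Define $\chi$ by
$$\chi(0)=0,\qquad\chi'(0)=\tfrac12,\qquad\chi''(s)=\tfrac14\omega(s)(1-s)^{-3/2},$$
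with $\chi''=0$ for $s\ge\frac12$. Then $\chi(s)\le1-\sqrt{1-s}$ on $[0,1]$, with equality on $[0,\frac14]$. Hence $f_0(\xi,t)=t+\chi(\|\xi\|^2)$ is at most $1$ on $\Sigma$, and equals $1$ on the cap $t>0$, $\|\xi\|\le\frac12$. The eigenvalues of its Hessian in $\xi$ lie in $[1,2\sqrt2]$.

Fix a smooth $\psi\ge0$ supported in the open unit ball, with $\psi(0)>0$ and $\|\nabla^2\psi\|\le1$. Choose $s>0$ with $s^2\psi(0)=3\varepsilon$. The set $0<\|\xi\|\le\frac12$ contains at least $c\,s^{-d}$ disjoint balls of radius $s$, with centers $\xi_j$. Each function
$$f_j=f_0+s^2\psi((\xi-\xi_j)/s)$$
is admissible and has maximum at least $1+3\varepsilon$ on $\Sigma$.

Run the method on $f_0$. Suppose that ball $j$ contains the $\xi$-component of no evaluation point, nor that of the output $x$. Then the method also returns $x$ for $f_j$, although $f_j(x)\le1<(1-\varepsilon)(1+3\varepsilon)$. So every ball must be visited. ∎

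## 4. A Newton Algorithm for Polyhedral Cones

We now let

$$K=\{x\in H:\ (a_i,x)\ge0,\ i=1,\dots,m\},\qquad\|a_i\|=1. \tag{4.1}$$

The $a_i$ may be linearly dependent. This covers the discrete cones of [14], and also continuous beams and plates with finitely many point supports. Put $H_I=\{x:(a_i,x)=0,\ i\in I\}$, $I(x)=\{i:(a_i,x)=0\}$ and $F=\nabla^2f$.

For $x\in H_I\cap\partial S_\rho$ let $\lambda=(\nabla f(x),x)/\rho^2$ and $T_x=\{v\in H_I:(v,x)=0\}$. Seek $s\in T_x$ with

$$(F(x)s-\lambda s+\nabla f(x),v)=0\qquad\forall v\in T_x. \tag{4.2}$$

If (4.2) is defined and has a unique solution, put $N_I(x)=\widehat{x+s}$. Otherwise put $N_I(x)=x$. This is the undamped step of Mittelmann's generalized Rayleigh quotient iteration in $H_I$.

**(4.3) The algorithm for polyhedral cones**

Run (2.4), choosing $x_{k+1}$ in step 3 as follows.

1. Put $I_k=\{i:(a_i,w_k)\le2^{-k/2}\rho\}$, and let $v_k$ be the orthogonal projection of $w_k$ onto $H_{I_k}$.
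2. If $v_k\ne0$, compute $x^+=N_{I_k}(\hat v_k)$. Accept $x_{k+1}=x^+$ if $x^+\in K$ and $f(x^+)\ge f(w_k)$. In all other cases put $x_{k+1}=w_k$.

The use of a threshold that decays more slowly than the error follows [9]. We assume that, for some $\gamma\in(0,\mu]$,

$$X^*\text{ is finite},\qquad f^*-f(x)\ge\tfrac\gamma2\operatorname{dist}(x,X^*)^2\quad\forall x\in\Sigma. \tag{4.4}$$

**Theorem 4.5.** *Let (2.1), (4.1) and (4.4) hold, and let $F$ exist and be Lipschitz continuous near $X^*$. Then the iterates of algorithm (4.3) converge Q-quadratically to an absolute maximum $x^*\in X^*$. From the start they satisfy*
$$f^*-f(x_{k+1})\le8Ld\rho^2\,4^{-k}.$$
*Each iteration needs at most one linear system (4.2) and at most $\ell\,|X^*|\,(2+2\sqrt{10Ld/\gamma})^d$ updates.*

The local part of the proof is the usual Newton estimate on the face containing $x^*$.

**Lemma 4.6.** *Under these assumptions let $x^*\in X^*$ and $I=I(x^*)$. If $x\in H_I\cap\partial S_\rho$ and $\delta=\|x-x^*\|$ is small, then*
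$$N_I(x)\in K,\qquad\|N_I(x)-x^*\|=O(\delta^2),\qquad f^*-f(N_I(x))=O(\delta^4).$$

*Proof.* A neighborhood of $x^*$ in $H_I$ lies in $K$. Hence $\nabla f(x^*)-\lambda^*x^*$ is orthogonal to $H_I$, where $\lambda^*=(\nabla f(x^*),x^*)/\rho^2$. Expanding (4.4) along the curves $t\mapsto\widehat{x^*+tv}$ gives
$$(F(x^*)v-\lambda^*v,v)\le-\gamma\|v\|^2\qquad\forall v\in T_{x^*}.$$
Since $\lambda-\lambda^*=O(\delta)$, continuity yields $(F(x)v-\lambda v,v)\le-\frac\gamma2\|v\|^2$ on $T_x$. Thus (4.2) is uniquely solvable.

Write $x^*-x=q-\delta^2x/(2\rho^2)$. Then $q\in T_x$, and for $v\in T_x$,
$$(\nabla f(x)+F(x)q,v)=(\nabla f(x^*),v)+O(\delta^2)\|v\|=\lambda^*(q,v)+O(\delta^2)\|v\|.$$
So $q$ satisfies (4.2) with a residual $O(\delta^2)$, and $\|s-q\|=O(\delta^2)$. Because $\|\hat v-x^*\|\le2\|v-x^*\|$ for all $v\ne0$, the second assertion follows, and with it the first. The third holds because $x^*$ is a critical point of $f-\lambda^*g$ on $H_I$ and $g$ is constant on $\partial S_\rho$. ∎

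*Proof of Theorem 4.5.* The two explicit bounds are contained in Theorem 2.7. Let $x^*$ be a point of $X^*$ nearest to $w_k$, and put $\delta_k=\|w_k-x^*\|$. By (4.4) and Theorem 2.7(i), $\delta_k=O(2^{-k})$.

Since $X^*$ is finite, for all large $k$ we have $I_k=I(x^*)$, and hence $\|\hat v_k-x^*\|\le2\delta_k$. Lemma 4.6 gives $x^+\in K$ and, with a constant $C$,
$$\|x^+-x^*\|\le C\delta_k^2,\qquad f^*-f(x^+)\le C\delta_k^4\le\tfrac\gamma2\delta_k^2\le f^*-f(w_k).$$
Thus $x^+$ is accepted. For large $k$ we also have $C\delta_k^4\le\varepsilon_{k+1}$, so the test in step 3 of (2.4) fails in the next iteration and $w_{k+1}=x_{k+1}$. The point of $X^*$ nearest to $w_{k+1}$ is again $x^*$. Consequently $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$ for one fixed $x^*$ and all large $k$. ∎

**Remark 4.7.** In finite dimensions, compactness shows that (4.4) follows from the ordinary second-order sufficient condition at the absolute maxima. For $f\in C^3$ the hypotheses of [14, Theorem 4.4] therefore imply ours, after the normalization described in Section 2. We need neither strict complementarity nor a known bound for the reduced Hessian. The critical points outside $X^*$ may be saddle points or inferior local maxima, and they may form continua.

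## 5. Mesh Independence in Turning Point and Buckling Problems

Let $H$ be the function space of a continuous problem. Assume $f(0)=0<f(x_0)$ and

$$0\le(\nabla f(x)-\nabla f(y),x-y)\le\|T(x-y)\|_Y^2\qquad\forall x,y\in D, \tag{5.1}$$

where $T$ is a compact linear map from $H$ into a Banach space $Y$. Let $K_h$ be closed convex cones with $x_0\in K_h\subset K$, for example conforming finite element cones on nested meshes. Write $f_h^*$ for the discrete maximum and $\eta_h=f^*-f_h^*$.

**Corollary 5.2.** *The parameters of (2.4) can be chosen independently of $h$ so that the following holds on every $K_h$, with constants independent of $h$.*

*(i) A point with $f(x)\ge(1-\varepsilon)f_h^*$ is found with $O(\varepsilon^{-d/2})$ updates.*

*(ii) If the continuous problem satisfies (4.4), a point with $f^*-f(x)\le17\max\{\varepsilon,\eta_h\}$ is found with $O(\log(1/\varepsilon))$ updates.*

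*Proof.* Put $\mu=f(x_0)/\rho^2$, $\nu=\mu/2$ and $L=\max\{\mu,2\|T\|^2\}$. The adjoint $T^*$ is compact, so there is an orthogonal projector $P$ of finite rank with
$$2\|T-TP\|^2=2\|T^*-PT^*\|^2\le\nu.$$
Then (2.1) holds on every $K_h$, which proves (i).

Under (4.4), the problem on $K_h$ satisfies (2.6) with $\{z_i\}=X^*$ and $\eta=\eta_h$. By Theorem 2.7(iii), the work per iteration is uniformly bounded up to and including the first $k$ with $\varepsilon_k\le\max\{\varepsilon,\eta_h\}$. For this $k$ we have $f^*-f(x_{k+1})\le\eta_h+16\varepsilon_k$. ∎

No nondegeneracy of the discrete problems is needed. We verify (5.1) for two examples from [14].

For *Bratu's problem*, $H=H_0^1(\Omega)$ with $\Omega\subset\mathbb R^2$ bounded, and $f(u)=\int_\Omega(e^u-1)$. Here
$$0\le(F(u)v,v)\le\|e^u\|_{L^2}\|v\|_{L^4}^2.$$
The first factor is bounded on $S_\rho$ by Trudinger's inequality, and $H$ embeds compactly in $L^4$.

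For the *clamped beam*, and likewise for a plate, let
$$H=H_0^2(\Omega),\qquad\|u\|^2=\int_\Omega(\Delta u)^2,\qquad f(u)=\int_\Omega\big(\sqrt{1+|\nabla u|^2}-1\big).$$
Then (5.1) holds with $Tv=\nabla v\in L^2$, for every $\rho$. Fix a unit vector $u_0$ lying in all $K_h$. Since $f(\rho u_0)/\rho^2$ decreases in $\rho$, the choices $x_0=\rho u_0$ and $\mu=f(\rho_0u_0)/\rho_0^2$ serve for all $0<\rho\le\rho_0$. The bound in (i) is thus uniform both in $h$ and as the bifurcation point is approached.

## 6. The First Buckling Mode of a Beam

For the linearized beam problem, the growth condition can be dispensed with. Let $H=\mathbb R^n$ with $\|x\|^2=x^TBx$, where $B$ is symmetric positive definite. Let $f(x)=\frac12x^TAx$ with $A$ symmetric, and put
$$K=\{x:\ x_c\ge0,\ c\in J\},\qquad R(x)=\frac{x^TAx}{x^TBx},\qquad\lambda^*=\max_{K\setminus\{0\}}R.$$
Upper bounds $x_c\le0$ are handled by a change of sign, and variables with both bounds are removed. We assume that $Q=A$ and $Q=B$ satisfy

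$$Q_{ij}=0\quad\text{whenever } i<c-1\text{ and } j>c\text{ for some }c\in J. \tag{6.1}$$

The Hermite cubic discretization of [14] has this property for any set of nodal supports, if at each node the slope is numbered just before the deflection. It expresses the fact that, where the beam touches a support, its two parts interact only through the slope. Property (6.1) persists when constrained variables are removed.

**Theorem 6.2.** *Let $A$ and $B$ be rational and satisfy (6.1). In time polynomial in the length of the data one can compute $I\subset J$ and $0\ne y\in K\cap H_I$ with the following property. The iteration $x^{(0)}=\hat y$, $x^{(k+1)}=N_I(x^{(k)})$ stays in $K$, converges Q-cubically to an absolute maximum, and satisfies $\lambda^*-R(x^{(k)})\le2^{-3^k}$.*

The proof rests on an exact positivity test. Earlier tests of this kind include Bomze's for tridiagonal matrices [4]. Box-constrained quadratic programs are tractable on forests but NP-hard already for treewidth two [7]. Our argument depends on homogeneity.

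**Lemma 6.3.** *Let $Q$ be symmetric, rational and satisfy (6.1), and put $q(x)=x^TQx$. In polynomial time one can find $0\ne x\in K$ with $q(x)\le0$, or decide that there is none.*

*Proof.* Let $K^j=\{x\in K:\ x_i=0\text{ for }i>j\}$. Suppose that $q>0$ on $K^{j-1}\setminus\{0\}$, which is trivial for $j=1$. Then the minima
$$V_j^\sigma=\min\{q(x):\ x\in K^j,\ x_j=\sigma\}$$
are attained by coercivity. Here $\sigma=\pm1$, or only $\sigma=1$ if $j\in J$. If one of them is nonpositive, its minimizer is the required vector. Otherwise $q>0$ on $K^j\setminus\{0\}$, and we pass to $j+1$.

It remains to compute a minimizer $w_j^\sigma$ from the earlier ones. Consider the at most $3|J|+1$ subspaces
$$\begin{aligned}U&=\operatorname{span}\{e_{a+1},\dots,e_{j-1}\},&&a\in J\cup\{0\},\ a<j,\\U&=\operatorname{span}\{w_{a-1}^\tau,e_{a+1},\dots,e_{j-1}\},&&a\in J,\ 2\le a<j,\end{aligned}$$
where $\tau$ runs through the admissible signs. Whenever $q$ is positive definite on $U$, minimize $q$ on $\sigma e_j+U$ and keep the result if it lies in $K$. We claim that the best vector kept attains $V_j^\sigma$.

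For a minimizer $x$, let $a$ be the largest $c\in J$ with $c<j$ and $x_c=0$, or $a=0$ if there is none. Choose $x$ with $a$ maximal. Split $x=x'+x''$ into its components before and after $a$. If $a\le1$, then $x'=0$. Otherwise (6.1) gives
$$q(x)=q(x')+2x_{a-1}(Qx'')_{a-1}+q(x'').$$
Thus $x'$ minimizes $q$ on $K^{a-1}$ for the given value of $x_{a-1}$. If this value is zero, then $x'=0$. If not, we may replace $x'$ by $|x_{a-1}|w_{a-1}^\tau$ with $\tau=\operatorname{sign}x_{a-1}$.

Now $x\in\sigma e_j+U$ for one of the listed subspaces. The coefficient of $w_{a-1}^\tau$, if present, is positive, and so is $x_c$ for $c\in J$, $a<c<j$. Hence $x$ is a local minimum of $q$ on $\sigma e_j+U$, and $q\ge0$ on $U$.

Suppose that $q(v)=0$ for some $0\ne v\in U$. Then $q$ is constant on $x+\mathbb Rv$. Choose the sign of $v$ so that its coefficient of $w_{a-1}^\tau$, if present, is nonnegative. Since $v\notin K^{j-1}$, we have $v_c<0$ for some $c\in J$ with $a<c<j$. Moving from $x$ along $v$ until the first such component vanishes gives a minimizer with larger $a$, a contradiction. So $q$ is positive definite on $U$, and the claim follows.

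Finally we bound the lengths of the numbers. Take a minimizer with as many vanishing constrained components as possible. The same line argument shows that $Q$ is positive definite on the other indices below $j$. Hence $V_j^\sigma$ is a Schur complement, that is, a quotient of two principal minors of $Q$.

In the given basis, the matrix of $q$ on $U+\mathbb Re_j$ consists of entries of $Q$, up to sign, and at most one number $V_{a-1}^\tau$. All the linear systems and their solutions therefore have length bounded by one polynomial in the length of $Q$. Each component of $w_j^\sigma$ is a product of at most $n$ components of such solutions, up to sign. ∎

*Proof of Theorem 6.2.* Let $\Lambda$ be the set of all eigenvalues of the pencils $(A,B)$ restricted to the spaces $H_I$, $I\subset J$. It contains $\lambda^*$. The distinct real roots of an integer polynomial are at least $2^{-b}$ apart, where $b$ is an explicit polynomial in the degree and the length of the coefficients [18]. Applied to products of two characteristic polynomials, this gives a rational $\theta\in(0,1]$ of polynomial length such that distinct elements of $\Lambda$ are at least $\theta$ apart.

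Lemma 6.3 with $Q=tB-A$ decides whether $R\ge t$ somewhere on a given face of $K$. Polynomially many bisection steps yield $t\in[\lambda^*-\theta/4,\lambda^*]$. Start with $I=\emptyset$ and go once through $J$, adding $c$ to $I$ whenever $R\ge t$ somewhere on $K\cap H_{I\cup\{c\}}$. This passage to a minimal face is familiar from the theory of copositive matrices [6]. We end with $y\in K\cap H_I$ such that $R(y)\ge t$, while $R<t$ at every nonzero point of the relative boundary of $K\cap H_I$. Consequently:

(6.4) A connected subset of $\{x\in H_I\setminus\{0\}:\ R(x)\ge t\}$ that meets $K$ lies in the relative interior of $K\cap H_I$.

In particular, the maximum of $R$ on this face is a local maximum in $H_I$, and hence the largest eigenvalue on $H_I$. It lies in $\Lambda\cap[t,\lambda^*]=\{\lambda^*\}$. All smaller eigenvalues are at most $\lambda^*-\theta$.

From now on we work in $H_I$. Let $x\in\Sigma\cap H_I$ have $\lambda=R(x)\ge t$, and put $\delta=\lambda^*-\lambda\le\theta/4$. If $\delta=0$, then $N_I(x)=x\in X^*$. Otherwise write $x=u+v$, where $u$ is the orthogonal projection onto the eigenspace of $\lambda^*$. Then $\|v\|^2\le(\delta/\theta)\rho^2\le\rho^2/4$. Put
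$$\tilde x=\delta(A-\lambda B)^{-1}Bx=u+\tilde v.$$
Each eigencomponent of $v$ has been multiplied by a factor of modulus at most $\delta/(\theta-\delta)\le4\delta/(3\theta)\le\frac13$. Hence $(x,\tilde x)>0$.

Equation (4.2) says that $(A-\lambda B)(x+s)$ is a multiple of $Bx$. Its unique solution is therefore given by $x+s=\rho^2\tilde x/(x,\tilde x)$, so $N_I(x)$ is a positive multiple of $\tilde x$. Moreover,
$$\delta^+:=\lambda^*-R(\tilde x)\le\Big(\frac{4\delta}{3\theta}\Big)^2\frac{\delta\rho^2}{\|u\|^2}\le\frac{4\delta^3}{\theta^2}\le\frac\delta4.$$
On the segments from $x$ to $u$ and from $u$ to $\tilde x$ we have $R\ge t$, so $\tilde x\in K$ by (6.4).

The argument can thus be repeated, and $2\delta^+/\theta\le(2\delta/\theta)^3$ gives the asserted bound. The point $\hat u\in X^*$ is the same in every step. Finally, $\|\tilde v\|\le(4\delta/(3\theta))\|v\|$ and $\delta=O(\|v\|^2)$, which proves Q-cubic convergence to $\hat u$. ∎

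Theorem 6.2 concerns the linearized problem only. For the nonlinear beam we have proved logarithmic dependence on the accuracy under (4.4), and polynomial dependence without it.

## References

1. Amann, H.: Saddle points and multiple solutions of differential equations. Math. Z. 169, 127–166 (1979)
2. Asteris, M., Papailiopoulos, D. and Dimakis, A.: Nonnegative sparse PCA with provable guarantees. Proc. ICML (2014)
3. Bienstock, D. and Muñoz, G.: LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288
4. Bomze, I.M.: Linear-time copositivity detection for tridiagonal matrices and extension to block-tridiagonality. SIAM J. Matrix Anal. Appl. 21, 840–848 (2000)
5. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. 29, 161–186 (1994)
6. Cottle, R.W., Habetler, G.J. and Lemke, C.E.: On classes of copositive matrices. Linear Algebra Appl. 3, 295–310 (1970)
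7. Del Pia, A. and Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595
8. Du, K. and Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Global Optim. 5, 253–265 (1994)
9. Facchinei, F., Fischer, A. and Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. 9, 14–32 (1998)
10. Han, S., Li, L. and Li, Y.: A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427
11. Konno, H., Thach, P.T. and Tuy, H.: Optimization on low rank nonconvex structures. Kluwer, Dordrecht 1997
12. Liu, R., Pan, S. and Qian, Y.: An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization. arXiv:2311.06871
13. Luo, H., Bai, X., Lim, G. and Peng, J.: New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. Math. Program. Comput. 11, 119–171 (2019)
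14. Mittelmann, H.D.: An efficient algorithm for bifurcation problems of variational inequalities. Manuscript NA-81-14, Stanford University 1981
15. Mittelmann, H.D.: Bifurcation problems for discrete variational inequalities. Math. Meth. Appl. Sci. 4, 243–258 (1982)
16. Murty, K.G. and Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Programming 39, 117–129 (1987)
17. Nemirovsky, A.S. and Yudin, D.B.: Problem complexity and method efficiency in optimization. Wiley, New York 1983
18. Rump, S.M.: Polynomial minimum root separation. Math. Comp. 33, 327–336 (1979)
19. Tang, C., He, H., Huang, W., Jian, J. and Li, R.: A globally and superlinearly convergent QO-free method for nonlinear optimization on Riemannian manifolds. arXiv:2608.09755
20. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Programming 57, 279–311 (1992)
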